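# Pólya Urn Designs – Attainable Allocations and Their Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urn designs with a fixed adding rule are commonly thought to have two defects: their limiting allocation cannot be chosen, and their variability is high. We show that neither is inherent once a treatment may be represented by several colours. Consider $K$ treatments with binary responses and an urn with finitely many colours and a fixed, bounded, possibly random adding rule. Among growing urns whose mean matrix is irreducible on the closed parameter cube, the limiting allocations are exactly the positive allocations that are analytic and algebraic on that cube. Each is attained exactly by an urn whose asymptotic covariance is uniformly within any prescribed distance of the Cramér–Rao bound. Subcritical urns with constant immigration attain, among positive allocations, exactly the rational ones. Reducible urns attain further targets. We give urns with four and ten colours whose limits are the two standard optimal allocations for two treatments. We also show that the power-optimal allocation for $K$ treatments, with a positive floor, is attained at almost every parameter value.

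## 1. Introduction

**1.1. Urn designs and their targets.** In an urn design, each subject receives the treatment shown on a ball drawn at random, and the response determines which balls are added. The randomized play-the-winner rule (Wei and Durham, 1978) is the best-known example. The underlying limit theory goes back to Athreya and Karlin (1968) and is developed in detail by Janson (2004).

An investigator usually starts from the other end, with a desired allocation. For two treatments with success probabilities $p_k=1-q_k$, the standard optimal ratios are

$$
\sqrt{p_1q_1}:\sqrt{p_2q_2}\qquad\text{and}\qquad\sqrt{p_1}:\sqrt{p_2}. \tag{1.1}
$$

The first is the Neyman allocation, and the second is due to Rosenberger et al. (2001). Tymofyeyev, Rosenberger and Hu (2007) treat $K$ treatments. The design should also have little variability (Hu and Rosenberger, 2003). The benchmark for this is the Cramér–Rao bound of Hu, Rosenberger and Zhang (2006).

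Zhang, Hu, Cheung and Chan (2011) motivate their immigrated urn (IMU) models by the failure of classical urns on both counts. With constant immigration rates, a large class of their models attains the bound, but only for targets of a special rational form. To reach (1.1), they let the rates depend on estimates computed from the whole trial. Running estimates are also the basis of the designs of Hu and Zhang (2004) and Zhang, Hu and Cheung (2006). The same is true of the efficient designs of Hu, Zhang and He (2009), Yagouti, Degenne and Kaufmann (2026) and Zhang (2026).

These results leave an inverse problem. Which allocations can an urn reach when its rule is fixed once and for all, and with how little variability?

**1.2. Objectives and organization of the paper.** The IMU model gains its advantages from one extra colour. We allow any finite number of colours, each labelled with a treatment, and keep the adding rule fixed. Every draw of such a colour treats a subject, and every subject counts in the allocation. For binary responses we prove the following.

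(a) The limits of growing urns that are irreducible on $[0,1]^K$ are exactly the positive allocations that are analytic and algebraic there.

(b) For each such allocation, these urns approach the Cramér–Rao bound uniformly in the parameter while keeping the limit exact. Under the usual eigenvalue condition for asymptotic normality, none of them attains the bound at an interior parameter value.

(c) Balanced irreducible urns, and subcritical urns with constant immigration, have only rational limits. Unbalanced reducible urns attain both allocations in (1.1). Outside a null set, they also attain a large class of piecewise defined allocations that are bounded away from zero.

The main difficulty is exactness. A colour can store a bounded number of responses, so it is easy to approximate a target. But any expectation computed from boundedly many responses is a polynomial in the parameters. An irrational limit has to come from the growth rate of the urn, and the subjects used to produce that rate must themselves be allocated in the right proportions.

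Several ideas come from other fields. Keane and O'Brien (1994) asked which functions of an unknown probability can be simulated from coin tosses, and Mossel and Peres (2005) linked finite automata with rational functions. Theorem 2.3 is an urn counterpart of the latter result. Albenque and Gerin (2011) study the algebraic numbers produced by generalized Ehrenfest urns. Our algebraic lemma is a version with parameters of Lind's (1984) realization of Perron numbers by nonnegative matrices. It uses the normalization device of Artin and Mazur (1965).

Section 2 gives the model and the theorems, Section 3 gives examples, and Section 4 concludes. Proofs are in the appendix.

## 2. The urn model

**2.1. The basic framework.** There are $K\ge2$ treatments. Responses are independent and immediate, with success probabilities $p=(p_1,\dots,p_K)\in\Theta=[0,1]^K$. The urn has a finite set $\mathcal C$ of colours. Colour $c$ carries a treatment label $\kappa(c)$, and every label occurs.

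A ball is drawn uniformly and removed. If its colour is $c$, the next subject receives treatment $\kappa(c)$. After the response $x\in\{0,1\}$, we add an independent copy of a bounded random row vector $D(c,x)\in\mathbb Z_{\ge0}^{\mathcal C}$. Its law depends only on $(c,x)$.

Write $D_c=D(c,\xi)$, where $\xi$ is a response to treatment $\kappa(c)$. The mean matrix $H(p)$ has rows

$$
H_c(p)=p_k\,\mathsf E D(c,1)+q_k\,\mathsf E D(c,0),\qquad k=\kappa(c).
$$

Let $r(p)$ be its spectral radius. We use the following terms.

1. A *Pólya design* starts from a fixed nonempty urn, and $D(c,x)$ always contains at least one ball. Thus the urn never shrinks.
2. A Pólya design is *additive* if $D(c,x)$ always contains a ball of colour $c$. This is classical drawing with replacement.
3. A Pólya design is *regular* if $H(p)$ is irreducible and $r(p)>1$ for every $p\in\Theta$. It is *balanced* if, for every $p$, all rows of $H(p)$ have the same sum.
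4. A *subcritical IMU design* has $r(p)<1$ on $\Theta$ and also contains a fixed positive number of immigration balls. When one is drawn, no subject is treated, and it is returned with a fixed nonzero batch $a\in\mathbb Z_{\ge0}^{\mathcal C}$.

**2.2. Notation and assumptions.** Let $Z_n$ be the urn composition after $n$ subjects, and let $N_n=(N_{n,1},\dots,N_{n,K})$ count the assignments. An *allocation* is a function $\rho$ of $p$ whose values are probability row vectors. A design has *target* $\rho$ if $N_n/n\to\rho(p)$ almost surely for every $p\in\Theta$.

For a regular design, let $v(p)$ be the left Perron eigenvector of $H(p)$, scaled to have sum one. The target is

$$
\rho_k(p)=\sum_{c:\,\kappa(c)=k}v_c(p). \tag{2.1}
$$

Put $A=H-I$ and $\mu=r-1$. If

$$
\operatorname{Re}\lambda<\mu/2\quad\text{for every eigenvalue }\lambda\ne\mu\text{ of }A, \tag{2.2}
$$

then $\sqrt n\,(N_n/n-\rho)$ converges in law to a normal distribution $N(0,\Sigma(p))$. These known facts are recalled in Lemma A.1. With $\partial_k=\partial/\partial p_k$, the Cramér–Rao bound is

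$$
\Sigma_{LB}(p)=\sum_{k=1}^K\frac{p_kq_k}{\rho_k}\,(\partial_k\rho)'(\partial_k\rho).
$$

A function $f$ is a *Nash function on $\Theta$* if it is real analytic on an open box containing $\Theta$ and satisfies $P(p,f(p))=0$ for some nonzero polynomial $P$.

**2.3. Main results.** The first theorem solves the inverse problem for regular designs.

**Theorem 2.1.** *For an allocation $\rho$ on $\Theta$, the following are equivalent.*

(i) *$\rho$ is the target of a regular Pólya design.*

(ii) *$\rho$ is the target of a regular additive Pólya design.*

(iii) *Every $\rho_k$ is a strictly positive Nash function on $\Theta$.*

The second theorem identifies the least possible variability.

**Theorem 2.2.** (a) *Let $\rho$ satisfy (iii), and let $\varepsilon>0$. There is a regular Pólya design with target exactly $\rho$ that satisfies (2.2) at every $p\in\Theta$ and has*

$$
\sup_{p\in\Theta}\|\Sigma(p)-\Sigma_{LB}(p)\|\le\varepsilon.
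$$

(b) *If a regular Pólya design satisfies (2.2) at $p\in(0,1)^K$, then $\alpha'\Sigma(p)\alpha>\alpha'\Sigma_{LB}(p)\alpha$ for every nonconstant column vector $\alpha$.*

**Remark 2.1.** The design in (a) is not additive. It exchanges the drawn ball for one ball, or occasionally two. Its assignment probabilities converge almost surely to $\rho(p)$, because $Z_n/n\to\mu v$.

The limit theorems of Zhang et al. (2011) assume either equal row sums or subcriticality. For a fixed rule, each assumption restricts the target. Call an allocation *positive rational* if $\rho_k=f_k/\sum_jf_j$ for polynomials $f_k$ that are positive on $\Theta$.

**Theorem 2.3.** *A strictly positive allocation on $\Theta$ is the target of a subcritical IMU design if and only if it is positive rational. The target of a balanced regular Pólya design is also positive rational.*

Optimal allocations often have singularities or change formula across a surface. Reducible urns can reproduce both features. Fix an integer $m\ge1$, and let $\mathcal R$ be the real algebra of functions on $(0,1)^K$ generated by all $p_k^{1/m}$ and $q_k^{1/m}$. Given nonzero $g_1,\dots,g_J\in\mathcal R$, a *cell* is a nonempty set of the form

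$$
U_\sigma=\{p:\sigma_jg_j(p)>0\text{ for all }j\},\qquad\sigma\in\{-1,1\}^J.
$$

**Theorem 2.4.** *Let $B>0$. Suppose that on each cell $U_\sigma$,*

$$
\rho_k=\frac{f_{\sigma k}}{\sum_jf_{\sigma j}}\ge B,\qquad k=1,\dots,K,
$$

*where the $f_{\sigma k}\in\mathcal R$ are positive on that cell. Then there is an additive Pólya design for which $N_n/n\to\rho(p)$ almost surely, for every $p\in(0,1)^K$ outside the zero set of a nonzero element of $\mathcal R$. This exceptional set has Lebesgue measure zero.*

## 3. Examples and applications

In the first two examples, $K=2$, $p\in(0,1)^2$, and $\bar k$ denotes the treatment other than $k$. The drawn ball is always returned. The first subscript of a colour is its label, and the urn starts with one ball of each colour.

*Example 1: The allocation $\sqrt{p_1}:\sqrt{p_2}$ with four colours.* Use active colours $X_1,X_2$ and passive colours $Y_1,Y_2$. After drawing $X_k$, add one ball $X_{\bar k}$ on a success and one ball $Y_{\bar k}$ on a failure. After drawing a passive ball, add nothing.

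The eigenvalues of $A$ are $\pm\sqrt{p_1p_2},0,0$. The equation $vA=\mu v$ gives

$$
\mu v(X_{\bar k})=p_kv(X_k),\qquad \mu\{v(X_{\bar k})+v(Y_{\bar k})\}=v(X_k).
$$

Hence $\rho_1/\rho_2=v(X_2)/v(X_1)=\sqrt{p_1/p_2}$. By Lemma A.1,

$$
\frac{N_{n,1}}n\to\frac{\sqrt{p_1}}{\sqrt{p_1}+\sqrt{p_2}}\quad\text{a.s.},
$$

with asymptotic normality for every $p\in(0,1)^2$.

*Example 2: The Neyman allocation with ten colours.* For $k=1,2$, use the following additions.

| Colour drawn | After a success | After a failure |
|---|---|---|
| $X_k$ | $X_k^*$ and $Y_{\bar k,1}$ | $Y_{k,1}$ and $Y_{\bar k,3}$ |
| $X_k^*$ | $Y_{\bar k,2}$ | $X_{\bar k}$ |
| $Y_{k,j}$, $j=2,3$ | $Y_{k,j-1}$ | $Y_{k,j-1}$ |
| $Y_{k,1}$ | nothing | nothing |

The nonzero eigenvalues of $A$ are the fourth roots of $p_1q_1p_2q_2$, so (2.2) holds. With $x_k=v(X_k)$, we have $v(X_k^*)=p_kx_k/\mu$ and $x_{\bar k}=p_kq_kx_k/\mu^2$. Summing over the colours labelled $\bar k$ gives

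$$
\begin{aligned}
\rho_{\bar k}
&=x_k\{p_k\mu^{-1}+q_k(\mu^{-1}+\mu^{-2}+\mu^{-3})+p_k^2(\mu^{-2}+\mu^{-3})\}+x_{\bar k}(1+\mu^{-1})\\
&=x_k(\mu^{-1}+\mu^{-2}+\mu^{-3}).
\end{aligned}
$$

Thus $\rho_1/\rho_2=x_2/x_1=\sqrt{p_1q_1/(p_2q_2)}$. Lemma A.1 again gives strong consistency and asymptotic normality. We make no efficiency claim for these two small urns.

*Example 3: Smooth targets for $K$ treatments.* For $b>0$, the allocations proportional to $\sqrt{p_kq_k+b}$ or to $\sqrt{p_k+b}$ satisfy (iii). By Theorem 2.2 they are attained exactly, with covariance as close to the bound as desired. In contrast, the allocation proportional to $e^{p_k}$ is not algebraic. No regular design attains it, however many colours are used.

*Example 4: Optimal power for $K$ treatments.* Tymofyeyev, Rosenberger and Hu (2007) maximize the noncentrality parameter of the homogeneity test for a given total sample size, subject to $\rho_k\ge B$. Their closed-form solution is built from the $p_k$ and $\sqrt{p_kq_k}$ by field operations and finitely many comparisons. Clear the denominators, and take the compared differences and the denominators as the $g_j$. For $B>0$, Theorem 2.4 then applies with $m=2$. A single fixed urn that only adds balls therefore attains this allocation for almost every $p$.

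## 4. Conclusions

For regular Pólya designs with binary responses, the only restrictions on the target are positivity, analyticity and algebraicity. The only restriction on approaching low asymptotic variability is the Cramér–Rao bound. Irrational targets require an unbalanced rule.

The general constructions are existence results. They use many colours, each storing a bounded block of responses, and the nearly efficient urns grow very slowly. We give no finite-sample guarantee for them.

Two questions remain open here. One is the least number of colours needed for a given target and variance. The other is the exact class of targets when irreducibility is required only on the open cube.

## Appendix. Proofs

We first recall the limit theory. Lemma A.2 then represents a Nash allocation through an eigenvector of a polynomial matrix, and Lemma A.3 makes that matrix almost stochastic. Lemma A.4 converts polynomials into adding rules. The theorems follow.

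Functions on colours are column vectors, and $e_c$ is the $c$th unit row vector. The colour and response at step $i$ are $c_i$ and $x_i$.

**Lemma A.1 (Janson).** *Fix $p$ and a Pólya design. Suppose that $\mu>0$ is a simple eigenvalue of $A$. Suppose also that it belongs to a communicating class of colours that leads to every colour and is never absent from the urn. Let $vA=\mu v$ and $v\mathbf 1=1$.*

(i) *Almost surely, $Z_n/n\to\mu v$, and the proportion of draws of colour $c$ tends to $v_c$. If each ball is drawn at rate one in continuous time, the number of draws by time $s$, divided by $e^{\mu s}$, has a positive finite limit almost surely.*

(ii) *Assume (2.2). Let $\phi(c,x)$ and $g(c)$ satisfy $v\bar\phi=vg=0$, where $\bar\phi(c)=\mathsf E\phi(c,\xi)$. Then $n^{-1/2}\{\sum_{i\le n}\phi(c_i,x_i)+Z_ng\}$ is asymptotically normal with mean zero and variance*

$$
V(\phi,g)=\int_0^\infty\mu e^{-\mu s}\sum_cv_c\,\mathsf E\big[\phi(c,\xi)+(D_c-e_c)g_s\big]^2\,ds, \tag{A.1}
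$$

*where $g_s=e^{sA}g+\int_0^se^{uA}\bar\phi\,du$.*

These are Theorems 3.1, 3.21 and 3.22 of Janson (2004), applied after adjoining colours of activity zero that count the possible pairs $(c,x)$. The centring conditions remove the terms of his covariance formula that contain the leading eigenvector. Every regular design satisfies the opening hypotheses of the lemma.

**Lemma A.2.** *Let $\rho$ satisfy (iii). There are real polynomial matrices $M$ and $\Pi$, of sizes $d\times d$ and $d\times K$, with the following property. For every $p\in\Theta$, the matrix $M(p)$ has a simple eigenvalue $\lambda>0$ that exceeds the moduli of all its other eigenvalues. Its left and right eigenvectors $y,u$ can be chosen strictly positive, with*

$$
y\Pi=\rho,\qquad yu=1.
$$

**Proof.** *Step 1: isolating the branch.* Choose a convex, conjugation-invariant complex neighbourhood $\Omega$ of $\Theta$ on which $\rho$ is holomorphic. The field $\mathbb F=\mathbb C(p)(\rho_1,\dots,\rho_K)$ consists of meromorphic functions on $\Omega$. It has finite degree $d_0$ over $\mathbb C(p)$.

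Let $S$ be the integral closure of $\mathbb C[p]$ in $\mathbb F$. It is a finite $\mathbb C[p]$-module. It is therefore the coordinate ring of a normal affine variety $\mathcal Y$ with a finite, hence proper, projection $\pi:\mathcal Y\to\mathbb C^K$.

Each element of $S$ satisfies a monic equation with polynomial coefficients. It is thus locally bounded, and so holomorphic, on $\Omega$. Evaluation at $p$ defines a holomorphic section $\iota:\Omega\to\mathcal Y$.

The image $\iota(\Omega)$ is a closed analytic subset of $\pi^{-1}(\Omega)$ of full dimension. A normal variety is analytically irreducible at every point (Zariski, 1948), so this image is also open. Hence its indicator $E$ is continuous on $\pi^{-1}(\Omega)$.

The rational functions $\rho_k$ on $\mathcal Y$ are bounded near each $\iota(p)$, so by normality they are regular there. For each $p\in\Theta$ there is consequently $h_p\in S$, nonzero at $p$, with $h_p\rho_k\in S$ for all $k$.

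Write $f^*(p)=\overline{f(\bar p)}$. This conjugation preserves $S$. By compactness, a finite sum $h=\sum h_ph_p^*$ is positive on $\Theta$, and $h\rho_k\in S$ for all $k$.

*Step 2: a dominant root.* For $p\in\Theta$, choose an element of $S$ that agrees with $E$ on the finite fibre $\pi^{-1}(p)$. By properness and continuity, it is within $1/8$ of $E$ on all nearby fibres.

Combine finitely many such elements by a continuous partition of unity on $\Theta$, and approximate the partition functions by polynomials. This gives $\lambda_0\in S$ with

$$
|\lambda_0-E|<1/4\quad\text{on }\pi^{-1}(\Theta).
$$

Conjugation permutes each real fibre and fixes $\iota(p)$. We may therefore replace $\lambda_0$ by $(\lambda_0+\lambda_0^*)/2$.

Let $\chi(p,T)$ be the characteristic polynomial of multiplication by $\lambda_0$ on $\mathbb F$. It is monic, with real polynomial coefficients. For generic $p$, its roots are the values of $\lambda_0$ at the $d_0$ points of the fibre, exactly one of which lies in $\iota(\Omega)$.

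Now let generic points tend to $p\in\Theta$, and use properness and the continuity of $E$. We find that $\chi(p,\cdot)$ has the simple root $\lambda_0(p)>3/4$, and that its other roots have modulus at most $1/4$.

Let $M_0$ be the companion matrix of $\chi$ with left eigenvector $(1,\lambda_0,\dots,\lambda_0^{d_0-1})$. Define $\Pi_0$ by

$$
\operatorname{Tr}_{\mathbb F/\mathbb C(p)}\left(h\rho_k\,\frac{\chi(T)}{T-\lambda_0}\right)=\sum_{j=0}^{d_0-1}(\Pi_0)_{jk}T^j.
$$

Its entries are traces of integral elements fixed by conjugation, so they are real polynomials. Expand the trace over the embeddings of $\mathbb F$ and set $T=\lambda_0$. Only one term survives, and it equals $h\rho_k\,\partial_T\chi(\lambda_0)$.

The factor $h\,\partial_T\chi(\lambda_0)$ is positive on $\Theta$. After rescaling, $M_0$ therefore has continuous left and right eigenvectors with $y_0\Pi_0=\rho$ and $y_0u_0=1$.

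*Step 3: positive eigenvectors.* Let $\tilde y,\tilde u$ be real polynomial approximations to $y_0,u_0$ on $\Theta$. Let $B_1$ have the $2d_0$ columns $\tilde u\pm\delta e_j'$, and let $B_2$ have the corresponding rows $\tilde y\pm\delta e_j$. Then

$$
B_1B_2=2d_0\tilde u\tilde y+2\delta^2I.
$$

Put $\Delta=\det(B_1B_2)$ and $B_3=B_2\operatorname{adj}(B_1B_2)$, so that $B_1B_3=\Delta I$.

If the approximations were exact, we would have $\Delta>0$. The entries of $y_0B_1$ would be $1\pm\delta y_{0j}$, and those of $B_3u_0$ would be positive multiples of $1\pm\delta u_{0j}$. Choose $\delta$ small, and then the approximations close enough, so that $\Delta$, $y_0B_1$ and $B_3u_0$ are positive on $\Theta$.

Take

$$
M=B_3M_0B_1,\qquad\Pi=B_3\Pi_0,\qquad y=y_0B_1/\Delta,\qquad u=B_3u_0.
$$

The nonzero eigenvalues of $M$, with multiplicities, are those of $\Delta M_0$. The required identities hold with $\lambda=\Delta\lambda_0$, because $B_1B_3=\Delta I$. $\square$

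**Lemma A.3.** *Let $\rho$ satisfy (iii). There are a complex neighbourhood $\Omega_1$ of $\Theta$, constants $C,\gamma>0$, and bounded holomorphic functions $w_1,\dots,w_d$ on $\Omega_1$ that are positive on $\Theta$ and sum to one, such that the following holds. For every large $L$ there are real polynomials $Q^{(k)}_{ij}$, $1\le i,j\le d$, $1\le k\le K$, of degree at most $CL$, with*

$$
\sup_{\Omega_1}|Q^{(k)}_{ij}-w_j\rho_k|\le Ce^{-\gamma L}. \tag{A.2}
$$

*Moreover, for every $p\in\Theta$ there are a positive probability vector $z$ and a number $\theta>0$ such that*

$$
\sum_{i,k}z_iQ^{(k)}_{ij}=\theta z_j,\qquad\sum_{i,j}z_iQ^{(k)}_{ij}=\theta\rho_k. \tag{A.3}
$$

**Proof.** The functions $\lambda,y,u$ of Lemma A.2 extend holomorphically to a product of small filled ellipses with foci $0,1$. We take the ellipses so small that $\lambda$ and the $u_i$ stay away from zero and the spectral gap persists. Uniformly on this set, for some $\gamma\in(0,1)$,

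$$
M^L=\lambda^L\{uy+O(e^{-\gamma L})\}.
$$

Put $P=M^L\Pi$ and $\beta_i=\sum_kP_{ik}$. Then

$$
P_{jk}=\lambda^L\{u_j\rho_k+O(e^{-\gamma L})\},\qquad\beta_i=\lambda^L\{u_i+O(e^{-\gamma L})\}.
$$

The holomorphic function $\Phi=\lambda^L\prod_i\beta_i$ is real on $\Theta$ and satisfies $C^{-L}\le|\Phi|\le C^L$. The Chebyshev expansion of $1/\Phi$ converges geometrically on a fixed product $\Omega_1$ of smaller ellipses. Truncating at a large enough constant multiple of $L$ gives a real polynomial $\Psi$ with $|\Psi\Phi-1|\le e^{-L}$ on $\Omega_1$.

Define

$$
Q^{(k)}_{ij}=\Psi\,(M^L)_{ij}P_{jk}\prod_{l\ne i}\beta_l,\qquad\theta=\Psi\Phi,\qquad z_i=\lambda^{-L}y_i\beta_i.
$$

Since $Q^{(k)}_{ij}=\theta(M^L)_{ij}P_{jk}/(\lambda^L\beta_i)$, estimate (A.2) holds with $w_j=y_ju_j$. We also have the exact identities

$$
yP=\lambda^L\rho,\qquad\sum_iz_iQ^{(k)}_{ij}=\theta\lambda^{-L}y_jP_{jk}.
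$$

The first shows that $z$ has sum one. Summing the second over $k$, or over $j$, gives (A.3). $\square$

Suppose that $n_k$ responses to treatment $k$ contain $S_k$ successes, and put $\hat p_k=S_k/n_k$. For a polynomial $f$ of degree at most $\min_kn_k$, define the unbiased estimate $\hat f$ by replacing each monomial $\prod_kp_k^{j_k}$ with $\prod_k(S_k)_{j_k}/(n_k)_{j_k}$. Here $(x)_j$ is the falling factorial.

**Lemma A.4.** *Let $\Omega_1$ be a complex neighbourhood of $\Theta$. There are constants $b,C>0$ such that, if $n=\min_kn_k\ge2$ and $\deg f\le bn$, then for all data*

$$
|\hat f-f(\hat p)|\le Cn^{-1}\sup_{\Omega_1}|f|.
$$

**Proof.** Choose $\delta\in(0,1]$ such that $\Omega_1$ contains the closed polydiscs of radius $2\delta$ centred in $\Theta$. Put $b=\delta^2/4$.

Fix a treatment $k$, write $x=\hat p_k$, and let $\xi_1,\dots,\xi_{n_k}$ be a uniform random permutation of its data. The estimate of the polynomial $(p_k-x)^j$ is $m_j=\mathsf E\prod_{i\le j}(\xi_i-x)$.

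We have $\sum_i(\xi_i-x)=0$ and $(\xi_i-x)^2=(1-2x)(\xi_i-x)+x(1-x)$. These give $m_0=1$, $m_1=0$ and

$$
m_{j+1}=-\frac{j}{n_k-j}\{(1-2x)m_j+x(1-x)m_{j-1}\}.
$$

Now $|m_2|\le1/n$, and $j/(n_k-j)\le\delta^2/2$ for $j\le bn$. Induction yields $|m_j|\le\delta^{j-2}/n$ for $1\le j\le bn$.

Expand $f$ around $\hat p$ and bound its coefficients by Cauchy's inequalities. The nonconstant terms contribute at most $\{(1+\delta^{-2}/n)^K-1\}\sup_{\Omega_1}|f|$. $\square$

**Proof of Theorem 2.2(a).**

*Step 1: reduction to the open cube.* It suffices to construct, for each allocation satisfying (iii), a design with the stated properties uniformly on $(0,1)^K$.

To see this, let the adding rule flip each response independently with a small probability $\delta$. The recorded success probabilities are $\tilde p_k=\delta+(1-2\delta)p_k\in(0,1)$. Define $\tilde\rho$ by $\tilde\rho(\tilde p)=\rho(p)$.

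Since $\rho$ extends beyond $\Theta$, the allocation $\tilde\rho$ satisfies (iii) for small $\delta$. Its Cramér–Rao bound at $\tilde p$ tends uniformly to $\Sigma_{LB}(p)$ as $\delta\to0$. Applying the construction to $\tilde\rho$ thus proves the theorem on all of $\Theta$.

From now on $p\in(0,1)^K$. Take $L$ large and put

$$
\ell=L^2,\qquad\eta=e^{-\gamma L/2},\qquad b_0=\tfrac12\min_{k}\min_\Theta\rho_k.
$$

All implied constants below are independent of $p$ and $L$.

*Step 2: the urn.* A *list* is a sequence $\mathbf k=(k_1,\dots,k_\ell)$ in which every treatment occurs at least $b_0\ell$ times. A colour is a triple $(i,\mathbf k,\mathbf x)$. Here $i\le d$ is an index, $\mathbf k$ is a list, and $\mathbf x\in\{0,1\}^t$ with $0\le t<\ell$. We call $t$ the *layer* of the colour. Its label is $k_{t+1}$.

A drawn ball in layer $t<\ell-1$ is exchanged for the ball obtained by appending the new response to $\mathbf x$.

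For the last layer we need a way to generate lists. Given a probability vector $\omega$, divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\omega_k$. Take $U$ uniform, and let $k_t$ be the arc containing $U+t/\ell$. Call the resulting law $\Lambda(\omega)$. Each $k_t$ has law $\omega$, and treatment $k$ occurs within one of $\ell\omega_k$ times.

When a ball of index $i$ completes its list, use its $\ell$ responses to compute

$$
T_{jk}=(1+\eta)\hat Q^{(k)}_{ij}-\ell^{-2}K^{-1}1\{j=1\},\qquad T_j=\sum_kT_{jk}.
$$

The degrees are $O(L)=o(\ell)$, so Lemmas A.3 and A.4 give

$$
T_{jk}=w_j(\hat p)\rho_k(\hat p)+O(\ell^{-1}). \tag{A.4}
$$

In particular, $T_{jk}>0$. With $\delta_j$ the point mass at index $j$, define measures on layer zero by

$$
\nu_*=\delta_1\otimes\Lambda(1/K,\dots,1/K),\qquad
\mathfrak m=\ell^{-2}\nu_*+\sum_jT_j\,\delta_j\otimes\Lambda\big((T_{jk}/T_j)_k\big).
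$$

By (A.4), the sequences generated are indeed lists. Apply Lemma A.4 to $\sum_{j,k}Q^{(k)}_{ij}-1$. It shows that the total mass satisfies

$$
|\mathfrak m|=(1+\eta)\{1+O(e^{-\gamma L})\}\in(1,1+2\eta).
$$

Add one ball, and with probability $|\mathfrak m|-1$ a second, with colours drawn from $\mathfrak m/|\mathfrak m|$. This rule depends only on the drawn colour and the new response.

Retain the colours reachable from the support of $\nu_*$, and start with one of them. This set is the same for all interior $p$. Every colour leads to the whole support of $\nu_*$, so $H$ is irreducible.

*Step 3: the target is exact.* Let $G$ be the restriction of $H^\ell$ to layer zero, and let $\nu$ be its left Perron probability vector. The row sums of $G$ give $1<r^\ell<1+2\eta$.

By unbiasedness, for every parent list $\mathbf k$ and every position $t$,

$$
\sum_{\mathbf k':\,k'_t=k}G_{(i,\mathbf k),(j,\mathbf k')}=(1+\eta)Q^{(k)}_{ij}(p). \tag{A.5}
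$$

The index marginal of $\nu$ is therefore a nonnegative left eigenvector of the positive matrix $Q=\sum_kQ^{(k)}$. By (A.3), it equals $z$, and $r^\ell=(1+\eta)\theta$.

Using $\nu=r^{-\ell}\nu G$, (A.5) and the second identity in (A.3), we obtain

$$
\nu\{k_t=k\}=\rho_k(p)\quad\text{for every }t,k. \tag{A.6}
$$

On layer $t$, the Perron vector of $H$ is

$$
v=\frac{r^{-t}}{\sum_{j=0}^{\ell-1}r^{-j}}\,\nu H^t=\frac{1+O(\eta)}{\ell}\,\nu H^t. \tag{A.7}
$$

By (A.6), the labels in each layer have exactly the distribution $\rho(p)$. Hence the target is $\rho$.

*Step 4: the spectrum.* By (A.5), the right Perron vector $h$ of $G$ depends only on the index and is the right Perron vector of $Q$. By (A.2), $\max h/\min h\le2$ for large $L$.

Each row of the stochastic matrix $G_{cc'}h_{c'}/(r^\ell h_c)$ therefore dominates $\nu_*/(4\ell^2)$. This matrix contracts oscillations by a factor $1-1/(4\ell^2)$, and its stationary law is proportional to $(\nu_ch_c)_c$. Since $\eta=o(\ell^{-2})$, it follows that

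$$
\|G^j\varphi\|_\infty\le4e^{-j/(8\ell^2)}\|\varphi\|_\infty\quad\text{whenever }\nu\varphi=0. \tag{A.8}
$$

Thus all eigenvalues of $G$ other than $r^\ell$ have modulus less than one. The nonzero eigenvalues of $H$ are $\ell$th roots of eigenvalues of $G$, and $r\cos(2\pi/\ell)<1$ for large $L$. Hence all eigenvalues of $A$ other than $\mu$ have negative real part. This proves (2.2).

*Step 5: reduction to a martingale.* Fix a column vector $\alpha$ with $|\alpha|\le1$, and put $f(c)=\alpha_{\kappa(c)}-\rho\alpha$. By (A.6), $f$ has $v$-mean zero on every layer.

Split a path into complete cycles and two end pieces. By (A.8),

$$
\|H^jf\|_\infty\le Ce^{-j/(8\ell^3)}.
$$

Consequently $g=\sum_{j\ge0}H^jf$ satisfies $g-Hg=f$ and $vg=0$. The expansion $e^{sA}=e^{-s}\sum_js^jH^j/j!$ gives

$$
\|e^{sA}g\|_\infty\le C\ell^3e^{-s/(16\ell^3)}.
$$

By (A.1), the asymptotic variance of $Z_ng/\sqrt n$ is $O(\mu\ell^9)=O(\eta\ell^9)$.

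Let $\mathcal M_n$ be the martingale whose $i$th increment is the total $g$-value of the balls added at step $i$, minus $(Hg)(c_i)$. Then

$$
(N_n-n\rho)\alpha=\mathcal M_n-Z_ng+Z_0g.
$$

Its increments are bounded. By Lemma A.1(i) and the martingale central limit theorem, $\mathcal M_n/\sqrt n$ is asymptotically normal with variance

$$
\sigma^2=\sum_cv_c\operatorname{Var}(D_cg).
$$

Apply the triangle inequality in $L^2$ to a joint subsequential limit. This yields

$$
\big|(\alpha'\Sigma\alpha)^{1/2}-\sigma\big|=O\big((\eta\ell^9)^{1/2}\big). \tag{A.9}
$$

*Step 6: the variance.* On layer zero, put $F(i,\mathbf k)=\sum_t(\alpha_{k_t}-\rho\alpha)$. There $g=\sum_{j\ge0}G^jF$ and $\nu F=0$. By (A.2) and (A.5), $\|GF\|_\infty=O(\ell e^{-\gamma L})$. Hence (A.8) gives

$$
g=F+O(\ell^3e^{-\gamma L})\quad\text{on layer zero}. \tag{A.10}
$$

Follow one ball from a colour $c$ in layer zero through its list. Let $W$ be the total $g$-value of the balls added at the end. The $\ell$ martingale increments along this path are orthogonal, and their sum is $W-g(c)+F(c)$. By (A.7),

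$$
\sigma^2=\frac{1+O(\eta)}{\ell}\sum_c\nu_c\operatorname{Var}(W\mid c). \tag{A.11}
$$

With probability $1-O(\ell^{-2})$, exactly one ball is added and it does not come from the term $\nu_*$. By (A.4), its list then contains treatment $k$ a total of $\ell\rho_k(\hat p)+O(1)$ times. In all cases $W=O(\ell)$.

Since $\mathsf E|\hat p-p|^4=O(\ell^{-2})$, (A.10) and Taylor's formula give

$$
W=\ell\sum_k(\hat p_k-p_k)(\partial_k\rho)\alpha+R,\qquad\mathsf E(R^2\mid c)=O(1).
$$

If the list of $c$ contains treatment $k$ a total of $\ell_k(c)$ times, then

$$
\operatorname{Var}(W\mid c)=\ell^2\sum_k\frac{p_kq_k}{\ell_k(c)}\{(\partial_k\rho)\alpha\}^2+O(\sqrt\ell).
$$

The same description of new lists, together with $\nu=r^{-\ell}\nu G$, shows that

$$
\sum_c\nu_c\,|\ell_k(c)/\ell-\rho_k|=O(\ell^{-1/2}).
$$

As $\ell_k(c)\ge b_0\ell$, substitution in (A.11) gives $\sigma^2=\alpha'\Sigma_{LB}\alpha+O(\ell^{-1/2})$. Combine this with (A.9) and let $L\to\infty$. All bounds are uniform in $p$ and $\alpha$. $\square$

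**Proof of Theorem 2.1.** Suppose that (i) holds. The Perron root is simple at every point of $\Theta$, so $r$ and $v$ extend analytically to a neighbourhood of $\Theta$. The function $r$ satisfies $\det(rI-H)=0$. The vector $v$ is a normalized row of the positive matrix $\operatorname{adj}(rI-H)$. Both are therefore algebraic, and (2.1) gives (iii).

If (iii) holds, Theorem 2.2(a) gives a regular design with target $\rho$. Also returning the drawn ball changes $H$ to $H+I$ and leaves $v$ unchanged. This proves (ii), which implies (i). $\square$

**Proof of Theorem 2.2(b).** For $k=\kappa(c)$, put

$$
f(c)=\alpha_k-\rho\alpha,\qquad\psi(c,x)=b_k(x-p_k),\qquad b_k=(\partial_k\rho)\alpha/\rho_k.
$$

Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $V(\cdot,0)$ in (A.1). Then $\langle f,f\rangle=\alpha'\Sigma\alpha$. Since $\bar\psi=0$, we also have $\langle\psi,\psi\rangle=\alpha'\Sigma_{LB}\alpha$.

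The vector $h=\int_0^\infty e^{-\mu s}e^{sA}f\,ds$ satisfies $(rI-H)h=f$ and $vh=0$. Because $\mathsf E\{(\xi-p_k)D_c\}=p_kq_k\,\partial_kH_c$ when $\kappa(c)=k$, formula (A.1) gives

$$
\langle f,\psi\rangle=\sum_kb_kp_kq_k\,v(\partial_kH)h.
$$

Differentiating $vH=rv$ shows that $v(\partial_kH)h=(\partial_kv)f=(\partial_k\rho)\alpha$. Thus $\langle f,\psi\rangle=\langle\psi,\psi\rangle$, and

$$
\alpha'(\Sigma-\Sigma_{LB})\alpha=V(f-\psi,0).
$$

The integrand on the right is continuous and nonnegative. At $s=0$ it is at least $\mu\sum_cv_cf(c)^2$, which is positive when $\alpha$ is nonconstant. $\square$

**Proof of Theorem 2.3.** Run a subcritical IMU design in continuous time, drawing every ball at rate one. Immigrant batches arrive as a Poisson process and found independent, identically distributed families. The mean numbers of draws in a family, by colour, are $a(I-H)^{-1}$.

Apart from the finite progeny of the initial balls, the counts at time $s$ are at most the total counts of the families founded by time $s$. They are at least the counts, up to age $s_0$, of the families founded by time $s-s_0$. Apply the strong law and then let $s_0\to\infty$. The limiting colour proportions are proportional to $a(I-H)^{-1}$.

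Since $\det(I-H)>0$, they are also proportional to the nonnegative polynomial vector $a\operatorname{adj}(I-H)$. A strictly positive target is therefore positive rational.

Conversely, let $\rho_k=f_k/\sum_jf_j$ with each $f_k$ positive on $\Theta$. Let each immigrant be one ball that records responses along a fixed sequence containing every treatment $n_0$ times. By Lemma A.4, for large $n_0$ all $\hat f_k$ are bounded below by a positive constant. Choose $C$ so that $C\hat f_k\ge n_0$ for all data.

At the end of the sequence, add $C\hat f_k-n_0$ terminal balls with label $k$, using unbiased random rounding. A terminal ball adds nothing when drawn. Then $H$ is nilpotent, and a family assigns on average exactly $Cf_k(p)$ subjects to treatment $k$. The target is $\rho$.

Finally, consider a balanced regular design. Its common row sum $r(p)$ depends only on $p_1$, as a row labelled 1 shows. Likewise it depends only on $p_2$. Hence it is constant, and $v$ is proportional to a row of the positive polynomial matrix $\operatorname{adj}(rI-H)$. $\square$

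**Proof of Theorem 2.4.** We build one component of the urn for each cell, and arrange that it grows fastest on that cell.

*Step 1: rewriting the target.* Choose a rational $b\in(0,B)$ and put $\omega^{(k)}=(1-Kb)e_k+(b,\dots,b)$. On $U_\sigma$,

$$
\rho\ \propto\ \sum_k\frac{\omega^{(k)}}{h_{\sigma k}},\qquad
h_{\sigma k}=\prod_{j\ne k}\Big(f_{\sigma j}-b\sum_lf_{\sigma l}\Big)>0. \tag{A.12}
$$

Append all the $h_{\sigma k}$ to the family $(g_j)$. Each refined cell inherits the functions of the cell containing it, and we keep the same notation. The exceptional set is $\{\prod_jg_j=0\}$.

*Step 2: multiplication matrices.* Let $y$ be the positive row vector of all monomials

$$
\prod_kp_k^{i_k/m}q_k^{j_k/m},\qquad0\le i_k,j_k<m.
$$

Let $\mathcal R_+$ consist of the polynomials in the generators of $\mathcal R$ with nonnegative coefficients. Multiplying an entry of $y$ by a generator gives another entry, possibly times $p_k$ or $q_k$. Thus each $\lambda\in\mathcal R_+$ has a matrix $M_\lambda$ with $yM_\lambda=\lambda y$, whose entries are polynomials in $p,q$ with nonnegative coefficients. Since $y>0$, its spectral radius is $\lambda$.

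Every element of $\mathcal R$ is a difference of two elements of $\mathcal R_+$. We can therefore choose one $\lambda_*\in\mathcal R_+$ such that all the functions

$$
\lambda_\sigma=\lambda_*+\sum_j\sigma_jg_j,\qquad\lambda_{\sigma k}=\lambda_\sigma-h_{\sigma k}
$$

belong to $\mathcal R_+$ and contain every entry of $y$ with a positive coefficient. Their matrices are then positive on the open cube.

*Step 3: the components.* Component $\sigma$ has a head class and $K$ tail classes. As before, a colour records an index, a sequence of $\ell$ treatments, and the responses so far. The index now ranges over the entries of $y$.

Sequences are uniformly random arrangements, with equal treatment proportions in the head and proportions $\omega^{(k)}$ in tail $k$. Choose $\ell$ so that all treatment counts are integers exceeding the degrees of all matrix entries. Each entry then has a nonnegative unbiased estimate, because $p_k^iq_k^j$ is estimated by $(S_k)_i(n_k-S_k)_j/(n_k)_{i+j}$.

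The drawn ball is always returned. Before the last layer, one ball with the extended record is added. At the last layer, new balls are added by unbiased random rounding of the estimates, with the following mean matrices on indices:

- $M_{\lambda_\sigma}$ from the head to the head;
- $K^{-1}M_{\lambda_{\sigma k}}$ from the head to tail $k$;
- $M_{\lambda_{\sigma k}}$ from tail $k$ to itself.

Start with one head ball in each component. The constant term of $\lambda_\sigma$ ensures that every completed head record can produce a head ball. Hence the head is a communicating class that leads to its whole component. In $A=H-I$, the leading eigenvalues of the head and tails are $\lambda_\sigma^{1/\ell}$ and $\lambda_{\sigma k}^{1/\ell}$.

*Step 4: the limit.* Let $p\in U_\sigma$. Then $\lambda_{\sigma k}<\lambda_\sigma$, so Lemma A.1(i) applies to component $\sigma$. On layer zero, its leading eigenvector has index marginal proportional to $y$ in the head and to $x_ky$ in tail $k$, where

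$$
\lambda_\sigma x_k=(K^{-1}+x_k)(\lambda_\sigma-h_{\sigma k}).
$$

Thus $K^{-1}+x_k=\lambda_\sigma/(Kh_{\sigma k})$. The head uses the proportions $K^{-1}\sum_k\omega^{(k)}$. So the label distribution in every layer is proportional to $\sum_k(K^{-1}+x_k)\omega^{(k)}$, and it equals $\rho$ by (A.12).

For any other cell $U_\tau$, we have at this $p$

$$
\lambda_\sigma-\lambda_\tau=2\sum_{j:\,\tau_j\ne\sigma_j}|g_j|>0.
$$

If $h_{\tau k}(p)>0$, then $\lambda_{\tau k}<\lambda_\tau<\lambda_\sigma$. If $h_{\tau k}(p)<0$, then $h_{\tau k}$ is one of the $g_j$ in the last sum, and again $\lambda_{\tau k}<\lambda_\sigma$.

Put $\mu=\lambda_\sigma^{1/\ell}$. In continuous time, the expected number of draws outside component $\sigma$ by time $s$ is therefore $O(e^{\mu's})$ for some $\mu'<\mu$. By Markov's inequality, the Borel–Cantelli lemma and monotonicity, this number is $o(e^{\mu s})$ almost surely. Lemma A.1(i) now gives $N_n/n\to\rho(p)$. $\square$
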